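# A dichotomy for Bregman methods on inconsistent linear constraints: quadric kernels and universal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth Legendre function on $\mathbb R^n$, $n\ge3$, with positive definite Hessian. We study the simultaneous and the strongly underrelaxed sequential Bregman projection methods for linear inequalities that may have no solution.

If the graph of $f$ lies on a quadric, the methods follow descent directions of an explicit proximity function. For small nonsummable relaxation parameters, simultaneous iterates that stay in a compact part of the zone converge to a stationary point of that function.

For every other such $f$, the iterates for a suitable system reproduce any prescribed autonomous scalar differential equation of order at most $n-1$, on any compact set and to any accuracy. For the closed-form step the order is at most $n-2$. When order two is available, there are systems whose iterates oscillate forever from an open set of starting points. We also find periodic orbits for equations and for the primal-dual method on an empty polyhedron.

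## 1 Introduction

For orthogonal projections, inconsistent linear constraints lead to least squares. This holds for simultaneous projections [13], for strongly underrelaxed sequential projections [7, 8], and for the simultaneous Hildreth method [16]. A survey is given in [11]. The algorithm SMART behaves in the same way with the Kullback-Leibler distance [5], but its steps are in general not exact Bregman projections.

The thesis [18] raises the corresponding question for Bregman projections in three forms.

- Its Section 5.1 asks whether other fully simultaneous or underrelaxed Bregman methods solve an optimization problem when the data are inconsistent.
- Its Section 2.5 conjectures that the sequential method does so when the relaxation parameters tend to zero.
- Its Section 6.2 proposes to extend the theory of the simultaneous Hildreth method on an empty polyhedron to Bregman functions.

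We show that the answer depends on one geometric property of the kernel $f$. Throughout, $f$ is smooth with positive definite Hessian and $n\ge3$. If the graph of $f$ lies on a quadric, there is a variational principle (Theorem 4.1). Besides the quadratic functions, this class contains $\sqrt{1+\|x\|^2}$ and $-\sqrt{1-\|x\|^2}$.

For every kernel outside this class, the constraints can be chosen so that the iterates integrate a prescribed differential equation (Theorem 5.2). This covers every separable kernel that is not quadratic, including the entropies of Shannon and Burg. For all these kernels the conjecture fails when $n\ge4$ (Corollary 5.5), and the primal-dual method can cycle when $n\ge3$ (Theorem 6.1).

The convergence theorems for the simultaneous method in [9, 10] assume consistency. Byrne and Censor [6] handle inconsistent problems by changing the averaging step and assuming joint convexity of the distance, and [19] uses a different step rule. The negative results in [2, 12] concern cycles of orthogonal projections onto general convex sets. Bolte and Pauwels [4] construct a particular Legendre function for which mirror descent does not converge. Here the kernel is given, and we choose only linear constraints and their weights.

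Three tools come from elsewhere. Lemma 3.3 is the classical theorem of Maschke, Pick and Berwald [17], for which we include a short proof. The use of the Łojasiewicz inequality follows [1]. The idea of obtaining complicated dynamics from a rank-one perturbation of a gradient system, by assigning its eigenvalues, appears in the work of Fiedler and Poláčik on parabolic equations [15].

## 2 The problem

**Assumption 2.1.** We have $n\ge3$. The *kernel* $f$ is a closed convex function of Legendre type on $\mathbb R^n$. It is $C^\infty$, with positive definite Hessian, on its zone $S=\operatorname{Int}(\operatorname{dom}f)$. ♢

Let $h=f^*$ and $S^*=\operatorname{Int}(\operatorname{dom}h)$. Then $\nabla f:S\to S^*$ is a diffeomorphism with inverse $\nabla h$. We always write $y=\nabla f(x)$. Subscripts on $h$ denote directional derivatives, so $h_a(y)=\langle a,x\rangle$.

A *system* consists of inequalities
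$$\langle a^i,x\rangle\le b_i,\qquad i=1,\dots,m,$$
and weights $w_i>0$ with sum one. We assume that $a^i\neq0$ and that each bounding hyperplane meets $S$. The matrix with rows $a^i$ is $A$.

If the hyperplane $\langle a,\cdot\rangle=\langle a,x\rangle+r$ meets $S$, the Bregman projection of $x$ onto it exists and lies in $S$ [3]. Its gradient is $y+ta$, where $t$ solves $h_a(y+ta)=h_a(y)+r$. By the implicit function theorem, $t=r\,\omega(a,r;y)$ with $\omega$ smooth and positive, and
$$\log\omega(a,r;y)=-\log h_{aa}-\frac r2\,\frac{h_{aaa}}{h_{aa}^2}+O(r^2).\tag{2.1}$$
The remainder is $r^2$ times a smooth function.

Fix $\alpha\in[0,1]$. With $r_i=b_i-\langle a^i,x\rangle$, define
$$\sigma_i(y)=r_i\,\omega(a^i,\alpha r_i;y),\qquad F(y)=\sum_{i=1}^m w_i\min\{0,\sigma_i(y)\}\,a^i.\tag{2.2}$$
This notation covers three step rules.

- For $\alpha=1$, $\sigma_i$ is the exact projection parameter.
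- For $0<\alpha<1$, $\alpha\sigma_i$ is the parameter of the projection onto the relaxed hyperplane of [14], with right-hand side $\alpha b_i+(1-\alpha)\langle a^i,x\rangle$.
- For $\alpha=0$, $\sigma_i=r_i/h_{a^ia^i}$ is the closed-form step of [18, (4.7)].

For a system of *equations* we drop the minimum in (2.2). An equation contributes the same term as its two inequalities together, each with the weight of the equation.

**Algorithm 2.2. Simultaneous method**

(i) **Initialization** $x^0\in S$.

(ii) **Iterative Step** $y^{k+1}=y^k+\lambda_kF(y^k)$, with $\lambda_k\in(0,1]$. ♢

For $\alpha=\lambda_k=1$ this is $\nabla f(x^{k+1})=\sum_iw_i\nabla f(P_ix^k)$, where $P_i$ is the Bregman projection onto the $i$th constraint [9]. The case $\alpha=1$, $\lambda_k<1$ is the relaxation of [10]. The case $\lambda_k=\alpha$ is the fully simultaneous form of [18, (2.26)].

**Algorithm 2.3. Sequential method**

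(i) **Initialization** $x^0\in S$.

(ii) **Iterative Step** Start from $y=y^k$. For $i=1,\dots,m$ in turn, replace $y$ by $y+\lambda_kw_i\min\{0,\sigma_i(y)\}a^i$, computing $\sigma_i$ with a parameter $\alpha_k\in[0,1]$. The result is $y^{k+1}$. ♢

The steps are locally Lipschitz in $(y,\alpha)$. Hence, for $y^k$ in a compact subset of $S^*$ and $\lambda_k$ small, a sweep has the form
$$y^{k+1}=y^k+\lambda_k\big(F(y^k)+E^k\big),\tag{2.3}$$
with $\|E^k\|\le C(\lambda_k+|\alpha_k-\alpha|)$. The conjecture of [18] concerns $w_i=1/m$ and $\lambda_k=m\alpha_k\to0$, so it belongs to the case $\alpha=0$.

**Algorithm 2.4. Simultaneous primal-dual method, $\alpha>0$**

(i) **Initialization** $y^0=-A^Tz^0\in S^*$, with $z^0\ge0$.

(ii) **Iterative Step** With $c_i^k=\min\{z_i^k/w_i,\ \alpha\sigma_i(y^k)\}$, set
$$y^{k+1}=y^k+\sum_iw_ic_i^ka^i,\qquad z_i^{k+1}=z_i^k-w_ic_i^k.\qquad♢$$

This is Algorithm 3.1.1 of [18] with one block and constant parameters.

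**Remark 2.5.** While all the inequalities are violated, $c_i^k=\alpha\sigma_i(y^k)$, and Algorithm 2.4 coincides with Algorithm 2.2 for $\lambda_k=\alpha$. If the rows positively span $\mathbb R^n$, every $y^0\in S^*$ is an admissible start.

## 3 Preliminary results

**Definition 3.1.** A graph *lies on a quadric* if a nonzero polynomial of degree at most two vanishes on it. We call $f$ a *quadric kernel* if its graph over $S$ has this property. ♢

**Lemma 3.2.** *Suppose that the graph of $h$ over $S^*$ lies on a quadric. Then there are a smooth $\psi>0$ on $S^*$ and, for each $a\ne0$, a polynomial $p_a$ of degree at most two, such that*
$$\psi h_{aa}=p_a(h_a),\qquad \partial_a(\psi^3h_{aa})=0.\tag{3.1}$$

*Proof.* Let $q(y,r)$ be the polynomial, and put $\psi(y)=-q_r(y,h(y))$ and $p_a(s)=q_{aa}+2q_{ar}s+q_{rr}s^2$. Differentiating $q(y,h(y))=0$ twice along $a$ gives the first identity. Since $\partial_a\psi=-p_a'(h_a)/2$,
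$$\partial_a\big(\psi^2p_a(h_a)\big)=-\psi p_a'p_a+\psi^2p_a'h_{aa}=0,$$
which is the second.

If $\psi$ vanishes at one point, the second identity makes it vanish on every line through that point, hence on $S^*$. The graph lies in no hyperplane, so then $q_r\equiv0$, and therefore $q\equiv0$. Thus $\psi$ has no zero, and we choose the sign of $q$ to make it positive. □

**Lemma 3.3.** *The following are equivalent.*

*(i) $f$ is a quadric kernel.*

*(ii) The graph of $h$ over $S^*$ lies on a quadric.*

*(iii) At every point of $S^*$, the cubic form $a\mapsto h_{aaa}$ is divisible by the quadratic form $a\mapsto h_{aa}$.*

*Proof.* Under (ii), (3.1) gives $h_{aaa}=-3(\partial_a\log\psi)h_{aa}$, which is (iii).

Assume (iii), so that $h_{ijk}=h_{ij}\ell_k+h_{jk}\ell_i+h_{ik}\ell_j$ for a vector field $\ell$. Contraction with the inverse Hessian gives $\ell=-\nabla\log\psi$, where $\psi=(\det\nabla^2h)^{-1/(n+2)}$. Hence
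$$\psi h_{ijk}+\psi_ih_{jk}+\psi_jh_{ik}+\psi_kh_{ij}=0.\tag{3.2}$$
Differentiating in $y_l$ and antisymmetrizing in $k,l$ gives
$$\psi_{il}h_{jk}+\psi_{jl}h_{ik}=\psi_{ik}h_{jl}+\psi_{jk}h_{il}.$$
Contraction in $j,k$ shows that $\nabla^2\psi=\mu\nabla^2h$ for a function $\mu$. Symmetry of third derivatives gives $\mu_kh_{ij}=\mu_jh_{ik}$, so $\mu$ is constant.

Thus $\psi=\mu h+\psi_0$ with $\psi_0$ affine. The left side of (3.2) is now the third derivative of $\frac12\mu h^2+\psi_0h$. That function is therefore a polynomial of degree at most two, which proves (ii).

The same argument applies to $f$. In the direction $\nabla^2h\,a$, the second and third derivatives of $f$ are $h_{aa}$ and $-h_{aaa}$. So (iii) holds for $f$ exactly when it holds for $h$. □

For a separable kernel, (iii) gives $0=h_{jjk}=h_{jj}\ell_k$ for $j\ne k$. Hence **the only separable quadric kernels are quadratic**.

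**Lemma 3.4.** *Suppose that $f$ is not a quadric kernel.*

*(a) At some point of $S^*$ there are nonzero $a,\nu$ with $h_{a\nu}=0$ and $\partial_\nu(h_{aaa}/h_{aa}^2)\ne0$.*

*(b) At some point of $S^*$ there are nonzero $a,a',\nu$ with $h_{a\nu}=h_{a'\nu}=0$ and $h_{aa\nu}/h_{aa}\ne h_{a'a'\nu}/h_{a'a'}$.*

*Proof.* Take a point where the divisibility in Lemma 3.3 fails, and coordinates in which the Hessian there is $I$.

If (a) fails at this point, then $h_{aaa\nu}=2h_{aaa}h_{aa\nu}$ for all orthonormal $a,\nu$. This says that $\frac14h_{aaaa}-\frac13h_{aaa}^2$ equals a constant $c$ on the unit sphere. By homogeneity,
$$h_{aaa}^2=\|a\|^2\big(\tfrac34h_{aaaa}-3c\|a\|^4\big).$$
The polynomial $\|a\|^2$ is irreducible, so it divides $h_{aaa}$. This is a contradiction.

Suppose that (b) fails at this point. Subtract from $h_{ijk}$ a tensor $\delta_{ij}\ell_k+\delta_{jk}\ell_i+\delta_{ik}\ell_j$ so that the difference $T$ has zero trace. For a unit vector $\nu$, the value $T(a,a,\nu)$ is still the same for all unit $a\perp\nu$. Therefore
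$$T(\nu,\nu,\nu)+(n-1)T(a,a,\nu)=0.$$
Let $\nu$ move on a great circle with unit velocity $a$, and put $c=T(\nu,\nu,\nu)$. Then
$$c''=6T(a,a,\nu)-3c=-\Big(3+\frac6{n-1}\Big)c.$$
But $c$ has only the frequencies $1$ and $3$, while $3<3+6/(n-1)\le6$. Hence $T=0$, again a contradiction. □

## 4 Convergence results

In this section $f$ is a quadric kernel. By (3.1), $p_i=p_{a^i}$ is positive on the interval $\langle a^i,S\rangle$. On that interval define the analytic function
$$g_i(s)=(s-b_i)\,p_i(s)^{1/2}\int_0^1p_i\big(s+\alpha u(b_i-s)\big)^{-3/2}du.$$
Our proximity function is
$$L(x)=\sum_{i=1}^mw_i\int_{b_i}^{\max\{b_i,\langle a^i,x\rangle\}}g_i(s)\,ds.\tag{4.1}$$
It is nonnegative on $S$ and vanishes exactly at the feasible points.

**Theorem 4.1.** *For a quadric kernel, any $\alpha\in[0,1]$ and any system,*
$$F(y)=-\psi(y)\nabla L(x).\tag{4.2}$$
*Let $Y\subset S^*$ be compact and let $\sum_k\lambda_k=\infty$.*

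*(i) There is $\lambda_*>0$ such that, if the iterates of Algorithm 2.2 stay in $Y$ and $\lambda_k\le\lambda_*$, then $x^k$ converges to a stationary point of $L$.*

*(ii) If a sequence in $Y$ satisfies (2.3) with $\lambda_k\to0$ and $E^k\to0$, then $L(x^k)$ converges and every limit point of $\{x^k\}$ is stationary. This applies to Algorithm 2.3 when $\lambda_k\to0$ and $\alpha_k\to\alpha$.*

*Proof.* Put $s=h_a(y+ta)$. By (3.1), $dt/ds=\psi/p_a(s)$, and $\psi\,p_a(s)^{1/2}$ is constant along this line. Integration gives $\sigma_i(y)=-\psi(y)g_i(\langle a^i,x\rangle)$. Since $g_i(s)$ has the sign of $s-b_i$, (4.2) follows.

We may take $Y$ convex. The function $L\circ\nabla h$ has a Lipschitz gradient on $Y$, and its derivative along $F$ is $-\psi\langle\nabla^2h\,\nabla L,\nabla L\rangle$. With $\gamma_k=\|\nabla L(x^k)\|$, there are therefore $c,C>0$ such that
$$\begin{aligned}L(x^{k+1})-L(x^k)&\le-2c\lambda_k\gamma_k^2+C\lambda_k\|E^k\|+C\lambda_k^2(\gamma_k+\|E^k\|)^2,\\ \|x^{k+1}-x^k\|&\le C\lambda_k(\gamma_k+\|E^k\|).\end{aligned}\tag{4.3}$$

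The Łojasiewicz inequality states that an analytic function $u$ satisfies $|u-u(\bar x)|^{1-\vartheta}\le C\|\nabla u\|$ near $\bar x$, for some $\vartheta\in(0,1)$ [1]. It also holds for $L$. Indeed, at each point near $\bar x$, the value and gradient of $L$ are those of one of finitely many analytic functions, all equal to $L(\bar x)$ at $\bar x$. In particular, $L$ takes only finitely many values at the stationary points in a compact set.

(i) For small $\lambda_*$, (4.3) gives
$$L(x^k)-L(x^{k+1})\ge c\lambda_k\gamma_k^2\ge(c/C)\,\gamma_k\|x^{k+1}-x^k\|.$$
Let $\bar x$ be a limit point, so that $l_k=L(x^k)-L(\bar x)$ decreases to zero. If some $l_k=0$, the sequence is constant from then on. Otherwise, concavity and the Łojasiewicz inequality give
$$\|x^{k+1}-x^k\|\le C'(l_k^\vartheta-l_{k+1}^\vartheta)$$
while $x^k$ is near $\bar x$. Summing from a late iterate close to $\bar x$ shows that the sequence stays near $\bar x$ and has finite length. Its limit is stationary because $\sum\lambda_k\gamma_k^2<\infty$.

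(ii) By (4.3), for large $k$ the values $L(x^k)$ cannot cross upwards a given level that contains no stationary point of $\nabla h(Y)$. All but finitely many levels are of this kind, so $L(x^k)$ converges.

Suppose that a limit point $\bar x$ is not stationary, and take a ball of radius $2r$ about it on which $\|\nabla L\|$ is bounded below. By (4.3) and $\sum\lambda_k=\infty$, each late visit to the ball of radius $r$ is followed by an exit from the larger ball. On the way $L$ decreases by a fixed positive amount. This contradicts the convergence of $L(x^k)$. □

**Example 4.2.** Let $\alpha=1$ and $\|a^i\|=1$.

| $f(x)$ | $g_i(s)$ |
|---|---|
| $\frac12\lVert x\rVert^2$ | $s-b_i$ |
| $\sqrt{1+\lVert x\rVert^2}$ | $s-b_i\sqrt{(1+s^2)/(1+b_i^2)}$ |
| $-\sqrt{1-\lVert x\rVert^2}$ | $s-b_i\sqrt{(1-s^2)/(1-b_i^2)}$ |

The first line is least squares. In the first two lines $g_i$ is increasing, so stationary points of $L$ are global minimizers.

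## 5 Analysis of the non-quadric case

We first say what it means for the iterates to integrate a differential equation.

**Definition 5.1.** A continuous vector field $V$ on $\mathbb R^q$ is *simulated* if, for every compact $B\subset\mathbb R^q$ and every $\eta>0$, there exist

- a system,
- an open set $O$ with compact closure in $S^*$,
- a smooth map $\pi:O\to\mathbb R^q$ with $B\subset\pi(O)$,
- numbers $\tau\in(0,\eta]$ and $\eta_0>0$,

with the following property. If $y\in O$, $\pi(y)\in B$, $\lambda\in(0,1]$ and $\|E\|\le\eta_0$, then $y^+=y+\lambda(F(y)+E)$ lies in $O$ and
$$\|\pi(y^+)-\pi(y)-\tau\lambda V(\pi(y))\|\le\eta\,\tau\lambda.\qquad♢\tag{5.1}$$

Thus, as long as it stays in $B$, $\pi(y^k)$ performs Euler's method for $\xi'=V(\xi)$ with an error at most $\eta$ in the field. One system serves all relaxation sequences. The term $E$ covers sequential sweeps with small parameters, and small changes of the data.

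Put $n_\alpha=n-1$ for $\alpha>0$, and $n_0=n-2$. A scalar equation of order $d$ with continuous right-hand side $G$ corresponds to the field
$$V_G(\xi)=(\xi_2,\dots,\xi_d,G(\xi)).$$

**Theorem 5.2.** *Suppose that $f$ is not a quadric kernel, and let $\alpha\in[0,1]$.*

*(i) If $1\le d\le n_\alpha$, every field $V_G$ on $\mathbb R^d$ is simulated, with $\pi$ affine.*

*(ii) If $2q\le n_\alpha$, every continuous vector field on $\mathbb R^q$ is simulated.*

*The system can be chosen inconsistent, with all its bounding hyperplanes within distance $\eta$ of one point of $S$.*

The proof rests on two propositions. The first extracts a rank-one term from the kernel. The second shows that this term, combined with ordinary half-space steps, generates every $V_G$.

### 5.1 Change of variables

Take the point given by Lemma 3.4(a) if $\alpha>0$, and by Lemma 3.4(b) if $\alpha=0$. The steps are invariant under affine changes of $x$ and under adding an affine function to $f$. So we may assume that this point is $y=0$, with $\nabla h(0)=0$ and $\nabla^2h(0)=I$.

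For an equation $\langle a,x\rangle=b$ we have $\sigma(0)=b\,\omega(a,\alpha b;0)$. For small $t$ we can therefore choose $b$, smoothly in $(a,t)$, so that $\sigma(0)=t$. Denote this step by $\sigma[a,t]$, and put $X[a,t]=\sigma[a,t]\,a$. For a unit vector $e$,
$$DX[e,0](0)=-ee^T.$$

**Proposition 5.3.** *Let $1\le d\le n_\alpha$ and $\eta>0$. There are an orthogonal splitting $\mathbb R^n=U\oplus W$ with $\dim W=d$, and a vector $g$ with $v:=P_Wg\ne0$, for which the following holds. For $u\in W$ and small $\varepsilon>0$ there is a field*
$$F_0=\sum_eX[e,0]+\varepsilon\sum_{j=1}^4X[\bar a_j,\bar t_j],\qquad\bar t_j\ne0,$$
*where $e$ runs through an orthonormal basis of $U$, such that*
$$F_0(0)=0,\quad P_UDF_0(0)=-P_U+O(\varepsilon),\quad P_WDF_0(0)=\varepsilon^2\big(ug^T+O(\varepsilon)\big).\tag{5.2}$$
*Its hyperplanes have no common point and pass within distance $\eta$ of the origin. The field is continuous in $u$, and the estimates are uniform for bounded $u$.*

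*Proof.* If $\nu\perp a$, the residual has zero derivative along $\nu$ at the origin. So for $b\ne0$, (2.1) gives
$$\frac{\partial_\nu\sigma(0)}{\sigma(0)}=-\frac{h_{aa\nu}}{h_{aa}}-\frac{\alpha b}2\,\partial_\nu\frac{h_{aaa}}{h_{aa}^2}+O(b^2).$$
For $\alpha>0$, use Lemma 3.4(a) with $a_1=a_2=a$ and two small opposite values of $b$. For $\alpha=0$, use Lemma 3.4(b) with $a_1=a$ and $a_2=a'$. In both cases we obtain arbitrarily small nonzero $t_1,t_2$ such that
$$g=\frac{\nabla\sigma[a_1,t_1](0)}{t_1}-\frac{\nabla\sigma[a_2,t_2](0)}{t_2}$$
satisfies $\langle g,\nu\rangle\ne0$.

Since $d\le n_\alpha$, we can choose $W$ containing $\nu$ and orthogonal to $a_1,a_2$. Take the four fields
$$X[a_1+\varepsilon u/t_1,\,t_1],\quad X[a_1,-t_1],\quad X[a_2-\varepsilon u/t_2,\,t_2],\quad X[a_2,-t_2].$$
Their values at the origin sum to zero. Only the first and third have components in $W$, and
$$P_WF_0=\varepsilon^2u\left(\frac{\sigma[a_1+\varepsilon u/t_1,t_1]}{t_1}-\frac{\sigma[a_2-\varepsilon u/t_2,t_2]}{t_2}\right).$$
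This gives (5.2). The equations of the fields $X[e,0]$ force $P_Ux=0$, which contradicts the equation of $X[a_1,-t_1]$. □

### 5.2 A rank-one perturbation of the half-space method

Write $s_+=\max\{s,0\}$.

**Proposition 5.4.** *Let $W$ be a Euclidean space of dimension $d$, and let $0\ne v\in W$. Given a continuous $G$, a compact $B\subset\mathbb R^d$ and $\eta>0$, there are $u\in W$, $\delta>0$, a linear isomorphism $\Pi:W\to\mathbb R^d$ and a finite sum*
$$Q(\zeta)=\sum_jm_j(\langle e_j,\zeta\rangle-\beta_j)_+\,e_j,\qquad m_j>0,\quad\|e_j\|=1,$$
*such that*
$$\big\|\delta^{-1}\Pi\big(u\langle v,\zeta\rangle-Q(\zeta)\big)-V_G(\Pi\zeta)\big\|\le\eta\qquad\text{whenever }\Pi\zeta\in B.$$

*Proof.* Choose a symmetric positive definite $M$ with simple eigenvalues $\mu_j$, in whose orthonormal eigenbasis all coordinates of $v$ are nonzero. For $M_u=uv^T-M$,
$$\det(sI-M_u)=\prod_j(s+\mu_j)\Big(1-\sum_j\frac{u_jv_j}{s+\mu_j}\Big).\tag{5.3}$$
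By partial fractions, this is an affine bijection from $u\in W$ to the monic polynomials of degree $d$. Choose $u$ so that $M_u$ is nilpotent.

Put $v^j=(M_u^T)^{j-1}v$, so that $v^{d+1}=0$. The vectors $v^1,\dots,v^d$ have the same span as $v,Mv,\dots,M^{d-1}v$. By the Vandermonde determinant they form a basis. Define
$$(\Pi\zeta)_j=\delta^{1-j}\langle v^j,\zeta\rangle.$$

The functions $(\langle k,\xi\rangle-\beta)_+$ span a dense subspace of $C(B)$. To see this, approximate by a trigonometric polynomial, and interpolate each of its terms piecewise linearly in its single variable. By perturbation we may also require $k_d\neq0$. Hence there is a finite sum
$$\Gamma(\xi)=\sum_ic_i(\langle k^i,\xi\rangle-\beta_i')_+^2,\qquad c_i\in\mathbb R,$$
with $\big|\,\|v^d\|^2\partial_d\Gamma+G\big|\le\eta/2$ on $B$. It does not depend on $\delta$. Set
$$\Phi(\zeta)=\tfrac12\langle M\zeta,\zeta\rangle+\delta^{2d-1}\Gamma(\Pi\zeta),\qquad Q=\nabla\Phi.$$
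Write $\xi=\Pi\zeta$ and $\xi_{d+1}=0$. The $j$th component of $\delta^{-1}\Pi(u\langle v,\zeta\rangle-Q(\zeta))$ is
$$\xi_{j+1}-\sum_{l=1}^d\delta^{2d-j-l}\langle v^j,v^l\rangle\,\partial_l\Gamma(\xi).$$
As $\delta\to0$, the only term of these sums that survives has $j=l=d$. This gives the estimate.

It remains to check that $Q$ has positive coefficients. For $c_i<0$, use
$$c_is_+^2=c_is^2+|c_i|(-s)_+^2.$$
Then $\Phi$ is a positive combination of squared positive parts of affine functions, plus a quadratic function. Since $\|\Pi\|=O(\delta^{1-d})$, the Hessian of that quadratic function is $M+O(\delta)$, which is positive definite for small $\delta$. Up to a constant, it is therefore a sum of squares of affine functions. Finally, $s^2=s_+^2+(-s)_+^2$. □

### 5.3 Proof of the simulation theorem

*Proof of Theorem 5.2.* (i) Apply Proposition 5.3, and then Proposition 5.4 with accuracy $\eta/2$. Write each equation of $F_0$ as two inequalities. Add the inequalities $\langle e_j,x\rangle\le\rho\beta_j$ with weights $\varepsilon^2m_j$, where $\rho>0$. Divide all weights by their sum $Z\ge1$. This system is inconsistent.

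At $y=\rho\zeta$, an added inequality has step $\rho(\beta_j-\langle e_j,\zeta\rangle)+O(\rho^2)$. Thus, as $\rho\to0$, the field $(Z/\rho)F(\rho\zeta)$ tends uniformly on bounded sets to
$$\big[-\zeta_U+O(\varepsilon)\big]+\varepsilon^2\big[u\langle v,\zeta_W\rangle-Q(\zeta_W)+u\langle g,\zeta_U\rangle+O(\varepsilon)\big].\tag{5.4}$$
The first bracket lies in $U$ and the second in $W$.

Choose $R$ so that $\Pi^{-1}B$ lies in the ball of radius $R-1$. Choose $\kappa>0$ with $\delta^{-1}\|\Pi u\|\,\|g\|\,\kappa\le\eta/4$. Put
$$O=\{\rho\zeta:\ \|\zeta_U\|<\kappa,\ \|\zeta_W\|<R\},\qquad\pi(\rho\zeta)=\Pi\zeta_W,\qquad\tau=\delta\varepsilon^2/Z.$$
Now take $\varepsilon$, then $\rho$, then $\eta_0$ small enough. By (5.4), a step from a point of $O$ satisfies
$$\|\zeta_U^+\|\le(1-\lambda/Z)\|\zeta_U\|+(\lambda/Z)\kappa/2<\kappa,$$
and it changes $\zeta_W$ by less than one. So $y^+\in O$ if $\pi(y)\in B$. The second bracket of (5.4) and Proposition 5.4 give (5.1). For small $\rho$, all the hyperplanes pass within distance $\eta$ of the origin.

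(ii) We encode the coordinates of $\mathbb R^q$ as amplitudes of oscillators. After a translation and a uniform approximation, we may assume that $B\subset(0,\infty)^q$ and that $V$ is smooth with compact support in that orthant.

Let $P(s)=\prod_{j=1}^q(s^2+j^2)$ and $P_j(s)=P(s)/(s-\mathrm ij)$. Consider the equation $P(d/dt)\xi_1=\phi$, of order $2q$. The quantities $\chi_j=P_j(d/dt)\xi_1$ identify its phase space with $\mathbb C^q$, because the $P_j$ and their conjugates form a basis of the polynomials of degree less than $2q$. They satisfy $\chi_j'=\mathrm ij\chi_j+\phi$.

Write $\chi_j=r_je^{\mathrm i\theta_j}$ and, for small $\gamma>0$, choose
$$\phi=2\gamma\sum_lV_l(r)\cos\theta_l.$$
This defines a field $V_G$ on $\mathbb R^{2q}$, along which $r_j'=\phi\cos\theta_j$ and $\theta_j'=j+O(\gamma)$. Put
$$H_j=r_j-\gamma\sum_lV_l(r)\frac{\sin(\theta_j+\theta_l)}{j+l}-\gamma\sum_{l\ne j}V_l(r)\frac{\sin(\theta_j-\theta_l)}{j-l}.$$
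Differentiation gives $DH\cdot V_G=\gamma V(H)+O(\gamma^2)$. Also $H=r+O(\gamma)$, and $H=r$ when all angles vanish.

Take compact sets in the orthant with $B\subset\operatorname{Int}B_1$ and $B_1\subset\operatorname{Int}B_2$. Fix $\gamma$ so small that the $O(\gamma^2)$ term is at most $\gamma\eta/2$, and that $H\in B$ implies $r\in B_1$. Apply (i) on $\{r\in B_2\}$ with accuracy $\eta'$, obtaining $O',\pi',\tau'$. Set
$$O=\{y\in O':r(\pi'(y))\in\operatorname{Int}B_2\},\qquad\pi=H\circ\pi',\qquad\tau=\gamma\tau'.$$
Then $B\subset\pi(O)$. For small $\eta'$, a step from a point of $O$ with $\pi(y)\in B$ remains in $O$. Taylor's formula for $H$ adds an error $O(\eta')\tau'\lambda$, so (5.1) holds when $\eta'$ is small enough. □

### 5.4 Limit points

**Corollary 5.5.** *Suppose that $f$ is not a quadric kernel and that $n_\alpha\ge2$. There are an inconsistent system, a number $\eta_0>0$, and a set $D$ with nonempty interior and compact closure in $S^*$, such that:*

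*(a) $F$ has no zero in $\overline D$;*

*(b) every sequence (2.3) with $y^0\in D$, $\lambda_k\in(0,1]$, $\sum\lambda_k=\infty$ and $\|E^k\|\le\eta_0$ stays in $D$ and does not converge.*

*Proof.* Let $d=2$ and $G(\xi)=-\xi_1+c(\|\xi\|)\xi_2$, where $c$ is continuous, equals $1$ on $[0,1]$ and equals $-1$ on $[2,\infty)$. The field $V_G$ vanishes only at the origin. It is a linear source near the origin and a linear sink far away. Quadratic Lyapunov functions for these linear fields give a compact annulus $B$, bounded by two ellipses, on whose boundary $V_G$ points strictly inwards.

Take $\eta<\frac12\min_B\|V_G\|$ so small that $\xi+s(V_G(\xi)+e)\in B$ whenever $\xi\in B$, $0<s\le\eta$ and $\|e\|\le\eta$. Apply Theorem 5.2(i) and put $D=O\cap\pi^{-1}(B)$. By (5.1), $D$ is invariant and $F$ is bounded away from zero on it.

If $\pi(y^k)$ converged to $\bar\xi$, its increments in the direction $V_G(\bar\xi)$ would eventually exceed a positive multiple of $\lambda_k$. This contradicts $\sum\lambda_k=\infty$. □

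For this system and any fixed $\lambda\in(0,1]$, no continuous function decreases strictly at every nontrivial step of Algorithm 2.2. Such a function would have a minimum on the compact invariant set $\overline D$, which contains no fixed point.

The conclusion survives small changes of the data. We may therefore make the weights rational, and then equal by repeating constraints. Take $\alpha=0$ and $\alpha_k=\alpha_*/(k+1)$ with $\alpha_*$ small. This **disproves the conjecture of [18, Section 2.5] for every non-quadric kernel when $n\ge4$**.

## 6 Linear equality constraints and the empty polyhedron

Theorem 5.2 uses inequalities that switch on and off. In this section all constraints remain violated along the orbit. The results then apply to equations and, by Remark 2.5, to the primal-dual method.

### 6.1 General kernels

**Theorem 6.1.** *Suppose that $f$ is not a quadric kernel, that $n_\alpha\ge2$ and that $\lambda\in(0,1]$.*

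*(i) There is a system of $2n+4$ equations for which Algorithm 2.2 with $\lambda_k\equiv\lambda$ has a nonconstant periodic orbit.*

*(ii) If $\lambda=\alpha>0$, this orbit is also a primal sequence of Algorithm 2.4 for an empty polyhedron given by $2n+4$ inequalities.*

*(iii) There is a system of $2n+4$ equations for which $y'=F(y)$ has a nonconstant periodic solution.*

*Proof.* (i) Apply Proposition 5.3 with $d=2$. Let $M$ be as in (5.3), with unit eigenvectors $e_1,e_2$. Consider the field
$$Z^{-1}\big(F_0+\varepsilon^2\mu_1X[e_1,0]+\varepsilon^2\mu_2X[e_2,0]\big),$$
where $Z\geq1$ is the total weight. For a large integer $N$, choose $\varepsilon$ so that $\lambda\varepsilon^2/Z=\pi/N$. In this proof $\pi$ is the usual constant.

By (5.2), the iteration linearized at the origin is
$$\begin{aligned}\zeta_U^{j+1}&=(1-\lambda/Z)\zeta_U^j+O(\varepsilon)\|\zeta^j\|,\\ \zeta_W^{j+1}&=\zeta_W^j+\frac\pi N\big(M_u\zeta_W^j+u\langle g,\zeta_U^j\rangle+O(\varepsilon)\|\zeta^j\|\big).\end{aligned}\tag{6.1}$$
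The quantity $\max\{\|\zeta_U^j\|,\|\zeta_W^j\|\}$ grows by a factor at most $1+C/N$ per step, so it is bounded for $j\le2N$. The first line then shows that $\zeta_U^j$ decays geometrically to size $O(\varepsilon)$. The second line is Euler's method for $\zeta_W'=M_u\zeta_W$ with total perturbation $o(1)$. Hence, as $N\to\infty$,
$$\zeta^N\to e^{\pi M_u}\zeta_W^0,\qquad\zeta^{2N}\to e^{2\pi M_u}\zeta_W^0,\tag{6.2}$$
uniformly for bounded $u$ and $\zeta^0$.

By (5.3), the eigenvalues $s\pm\mathrm i\varphi$ of $M_u$ give local coordinates $(s,\varphi)$ for $u$ near the point $u_*$ where $(s,\varphi)=(0,1)$. We have
$$e^{2\pi M_u}=e^{2\pi s}\Big(\cos(2\pi\varphi)I+\sin(2\pi\varphi)\frac{M_u-sI}{\varphi}\Big).$$
At $u_*$, the derivatives of $e^{2\pi M_u}e_1$ in $s$ and $\varphi$ are $2\pi e_1$ and $2\pi M_{u_*}e_1$, which are independent. Thus
$$\Psi_0(\zeta_U,u)=-\zeta_U+(e^{2\pi M_u}-I)e_1$$
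has a nondegenerate zero at $(0,u_*)$. It has Brouwer degree $\pm1$ on a small ball about that point.

Replace each of the $n$ fields $X[e,0]$ by $\frac12(X[e,t]+X[e,-t])$, with $t>0$. There are now $2n+4$ equations. The origin is still a zero, the Jacobian changes by $o(1)$ as $t\to0$, and every step is nonzero at the origin.

Let $\mathcal T$ be the resulting iteration map. Take $N$ large, then $t$ small, then $\rho$ small. By (6.2), the map
$$\Psi(\zeta_U,u)=\rho^{-1}\mathcal T^{2N}\big(\rho(\zeta_U+e_1)\big)-(\zeta_U+e_1)$$
is uniformly close to $\Psi_0$ on the ball, so it has a zero there. This zero gives a periodic orbit. The orbit is not constant, since after $N$ steps its rescaled $W$-component is close to $-e_1$.

(ii) For small $\rho$, each $\sigma_i$ has along the orbit the sign it has at the origin. Orient each equation as an inequality violated there. Then $F(0)=0$ reads
$$\sum_iw_i|\sigma_i(0)|\,a^i=0,$$
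while all $b_i<0$. So the polyhedron is empty. The rows span $\mathbb R^n$ and have a strictly positive dependence, so they span it positively. Remark 2.5 applies.

(iii) Repeat (i), replacing $\mathcal T^N$ by the flow at time $\pi Z/\varepsilon^2$ and letting $\varepsilon\to0$. The differential form of (6.1) gives the same limits (6.2), by Gronwall's inequality. □

### 6.2 The negative Shannon entropy

For this kernel, equations with a positive matrix already simulate every field, and no magnification is needed.

**Theorem 6.2.** *Let $f(x)=\sum_j(x_j\ln x_j-x_j)$ and $\alpha=1$. Every continuous vector field $V$ on $\mathbb R^{n-1}$ is simulated by equations with a positive matrix and positive right-hand sides. The map $\pi$ is linear and does not depend on $V$, $B$ or $\eta$.*

*The equations can be oriented as inequalities that define an empty polyhedron, are all violated on $O$, and have rows that positively span $\mathbb R^n$. Thus Algorithm 2.4 performs the same simulation, with $\lambda=1$.*

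*Proof.* Here $h(y)=\sum_je^{y_j}$. Take $a=(a',1)$ with $a'\in(0,1)^{n-1}$, such that the coordinates of $a$ are rationally independent. Write $y=(\xi,0)+sa$ and put $\pi(y)=\xi$. The step for $\langle a,x\rangle=b$ is $\phi_b(\xi)-s$, where $\phi_b$ solves
$$e^{\phi_b}+\sum_{j<n}a_je^{\xi_j+a_j\phi_b}=b.$$
The function $\phi_b$ increases strictly with $b$.

We claim that the functions $\phi_b-\phi_1$, $b\ge2$, span a dense subspace of $C(B)$. Put $p_j=a_je^{\xi_j}b^{a_j-1}$ and $X=e^{\phi_b}/b$. Then $X=1-\sum_jp_jX^{a_j}$. For large $b$, Lagrange's inversion formula gives a series, absolutely and uniformly convergent on $B$:
$$\phi_b=\ln b+\sum_{k\in\mathbb N^{n-1}\setminus\{0\}}\frac{(-1)^{|k|}}{k!}\prod_{l=1}^{|k|-1}(\langle k,a'\rangle-l)\;p^k.$$
No coefficient vanishes. The decay exponents $\sum_jk_j(1-a_j)$ of $b$ are distinct, and only finitely many lie below any bound.

Suppose that a signed measure on $B$ annihilates every $\phi_b-\phi_1$. Letting $b\to\infty$ and comparing orders successively, we find that it annihilates the constants and every $e^{\langle k,\xi\rangle}$. By the Stone-Weierstrass theorem it is zero. This proves the claim.

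We can therefore choose finitely many pairs $(u_i,b_i)$, with $u_i\in\mathbb R^{n-1}$ and $b_i\in\{1\}\cup[2,\infty)$, such that
$$\sum_iu_i=0,\qquad\Big\|\sum_iu_i\phi_{b_i}-V\Big\|\le\eta/2\quad\text{on }B.$$
Add the pair $(0,2)$ and, for each coordinate vector $e_j$, the pairs $(\pm e_j,1)$. These additions change neither sum.

Let $B_1$ be a closed ball containing $B$ in its interior. Give the pairs with $b_i\ge2$ so little weight that $\bar\phi=\sum_iw_i\phi_{b_i}$ satisfies $\phi_1<\bar\phi<\phi_2$ on $B_1$. Choose $\kappa>0$ less than half of both gaps, and put
$$a^i=a+\varepsilon(u_i,0)/w_i,\qquad O=\{y:\ \xi\in\operatorname{Int}B_1,\ |s-\bar\phi(\xi)|<\kappa\}.$$
For small $\varepsilon$ the rows are positive, and $\sigma_i=\phi_{b_i}-s+O(\varepsilon)$ on $O$. Consequently a step satisfies
$$\begin{aligned}\xi^+&=\xi+\lambda\Big(\varepsilon\sum_iu_i\phi_{b_i}(\xi)+O(\varepsilon^2+\|E\|)\Big),\\ s^+-\bar\phi(\xi^+)&=(1-\lambda)\big(s-\bar\phi(\xi)\big)+\lambda\,O(\varepsilon+\|E\|).\end{aligned}$$
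This is a simulation with $\tau=\varepsilon$.

The inequalities $\langle a^i,x\rangle\le1$ for $b_i=1$, and $\langle a^i,x\rangle\ge b_i$ for $b_i\ge2$, are violated throughout $O$. The added pairs force both $\langle a,x\rangle\le1$ and $\langle a,x\rangle\ge2$. Their oriented rows positively span $\mathbb R^n$. □

For example, four unknowns suffice to simulate the Lorenz equations. For any $n\ge3$, take the planar field of Corollary 5.5, together with $\xi_j'=-\xi_j$ in any further coordinates. The proof of that corollary, applied to the product of the annulus with a cube, gives an open set of starting points from which the entropy methods do not converge.

## 7 New results, conclusion and future work

### 7.1 New results and conclusion

The preceding sections give the following classification.

**Corollary 7.1.** *Let $f$ satisfy Assumption 2.1 and let $\alpha\in[0,1]$, with $n\ge4$ if $\alpha=0$. The following are equivalent.*

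*(a) The graph of $f$ lies on a quadric.*

*(b) For every system and every compact $Y\subset S^*$, each sequence of Algorithm 2.2 that stays in $Y$ converges, provided that $\sup_k\lambda_k$ is small enough and $\sum\lambda_k=\infty$.*

*(c) For every system, each sequence of Algorithm 2.3 that stays in a compact subset of $S^*$, with $\lambda_k\to0$, $\alpha_k\to\alpha$ and $\sum\lambda_k=\infty$, has only zeros of $F$ as limit points.*

*(d) For every system of equations, some continuous function decreases strictly along all nonconstant solutions of $y'=F(y)$.*

*Proof.* Theorem 4.1 shows that (a) implies the other statements, with $L\circ\nabla h$ as the function in (d). If (a) fails, Corollary 5.5 contradicts (b) and (c), and Theorem 6.1(iii) contradicts (d). □

### 7.2 Future work

Three questions are not settled here. The first is the classification for $\alpha=0$ and $n=3$. The second is whether Algorithm 2.4 converges on empty polyhedra for quadric kernels that are not quadratic. The third is whether equations alone give nonconvergence from an open set of starting points for every non-quadric kernel, as they do for the Shannon entropy with exact steps.
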